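\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proofrule}[theorem]{Rule}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{The number of cells in levelwise single cell construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvers for \emph{non-linear real arithmetic} generalize a sample point to a cylindrical cell on which some polynomials are sign-invariant, and then search outside that cell. The \emph{levelwise construction} of Nalbach et al.\ lets a \emph{root ordering heuristic} decide which resultants are computed. Its three heuristics do similar work per cell and perform alike in experiments. We study how many cells they need for $m$ polynomials, when the number $n$ of variables, the degree and the variable ordering are fixed.

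The choice of heuristic changes the exponent of $m$. The \textsc{chain} heuristic needs $\Theta(m^{n(n+1)/2})$ cells in the worst case, and linear polynomials already attain this. The \textsc{lowest degree barriers} heuristic needs $\Omega(m^{\lfloor n^2/4\rfloor})$ cells on inputs of degree at most $3n$, whereas the \textsc{biggest cell} heuristic produces $O(m^{2n})$. Every heuristic that is driven by comparisons and computes linearly many resultants produces $O(m^{n^2})$ cells.

We then add one rule to the proof system. It replaces the input, near the sample, by a bounded number of linear combinations of input polynomials, which are found with $O(m)$ arithmetic operations. If these combinations are stored and reused, the search ends after $O(m^n)$ cells, however the samples are chosen. This is optimal. All bounds count cells that are sign-invariant for one fixed set of polynomials; they are not bounds on complete NLSAT runs.
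\end{abstract}

\begin{keyword}
Single cell construction \sep Cylindrical algebraic decomposition \sep Satisfiability modulo theories \sep Root orderings \sep Polynomial partitioning
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper counts the cells that single cell constructions need in order to exhaust real space. We show that heuristic choices which look interchangeable on one cell lead to different growth rates, and we give a construction whose growth rate is the least possible. We first recall the setting, then state the two contributions.

\subsection{CAD and single cells}

A \emph{cylindrical algebraic decomposition (CAD)} \cite{Collins} splits $\R^n$ into cells on which $m$ given polynomials have constant signs. Each projection step takes resultants of all pairs of polynomials. For fixed dimension and degree this gives $O(m^{2^n-1})$ cells, and doubly exponential growth cannot be avoided in a CAD \cite{DH,BD}. Yet the polynomials realize only $O(m^n)$ sign vectors.

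Search-based methods such as NLSAT \cite{JdM} and NuCAD \cite{NuCAD} build one cell at a time around a sample point. Brown and Ko\v{s}ta \cite{BK} showed that linearly many resultants per level suffice for this. Nalbach, \'Abrah\'am, Specht, Brown, Davenport and England \cite{Levelwise} recast the construction as a proof system that works level by level. In it the resultants are determined by a partial ordering of the roots over the sample, and they proposed three heuristics for choosing the ordering.

Since the heuristics take about the same number of resultants, a natural way to tell them apart is the number of cells they need. The experiments in \cite{Levelwise} found almost no difference on average, although individual instances differed. This leaves two questions. Does the choice matter asymptotically? And how few cells can any construction achieve, if it learns the samples one at a time?

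\subsection{First contribution: The exponents of the heuristics}

For a heuristic $H$, let $\nu_H(m)$ be the largest number of distinct cells that the levelwise construction can return, over all samples, for one set of at most $m$ polynomials of degree at most $d$ in the ordered variables $x_1\prec\dots\prec x_n$. Section~\ref{sec:model} specifies the construction, including the treatment of ties and sections. A heuristic is \emph{sparse} if it sees the sample only through sign tests and root comparisons and takes linearly many resultants per level. The three heuristics of \cite{Levelwise} are sparse.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and $d\ge1$.
\begin{enumerate}
\item[(a)] Every sparse heuristic has $\nu_H(m)=O(m^{n^2})$.
\item[(b)] The \textsc{biggest cell} heuristic has $\nu_H(m)=O(m^{2n})$.
\item[(c)] The \textsc{chain} heuristic has $\nu_H(m)=\Theta(m^{n(n+1)/2})$.
\item[(d)] If $d\ge3n$, the \textsc{lowest degree barriers} heuristic has $\nu_H(m)=\Omega(m^{\lfloor n^2/4\rfloor})$.
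\end{enumerate}
The lower bounds in (c) and (d) hold for every covering of $\R^n$ by cells of the heuristic, so no choice of samples avoids them.
\end{theorem}

Parts (a) and (b) are short counting arguments. The substance lies in (c) and (d). They show that \textsc{chain} has a larger exponent than \textsc{biggest cell} for $n\ge4$, and that \textsc{lowest degree barriers} does for $n\ge9$ and $d\ge 3n$. The reason is that these two heuristics can follow many separate groups of roots at once, and each group can subdivide one coordinate again on every level.

\subsection{Second contribution: An optimal construction}

A \emph{run} is a sequence of samples, each of which lies outside the cells returned for the earlier ones. A grid of $m$ hyperplanes has $\Omega(m^n)$ sign vectors, so a run that covers $\R^n$ may need that many samples under any construction.

\begin{theorem}\label{thm:optimal}
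Fix $n$ and $d$. There is a single cell construction for $m$ polynomials of degree at most $d$ that never fails, returns cylindrical cells described by rational polynomials of bounded degree, and has only runs of length $O(m^n)$. It needs no preprocessing, but it stores regions computed for earlier samples. One call performs a bounded number of sign tests per stored region, $O(m)$ further arithmetic operations and comparisons, and one CAD computation for a bounded number of polynomials of degree at most $d$.
\end{theorem}

\subsection{Plan of the paper}

Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:model} reviews earlier work and specifies the levelwise construction. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:rule} presents the new rule and proves Theorem~\ref{thm:optimal}, with one counting argument deferred to the appendix. Section~\ref{sec:obs} contains some qualitative observations, and Section~\ref{sec:concl} concludes.

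\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials and cells}

We write $[i..j]=\{i,\dots,j\}$ and $s_{[i]}=(s_1,\dots,s_i)$. Input polynomials are non-zero and have rational coefficients, and irreducibility is meant over $\Q$. The \emph{level} of a polynomial is the index of its largest variable, and its \emph{main degree} is its degree in that variable. The \emph{roots over $s$} of a polynomial $p$ of level $i$ are the real roots of $p(s_{[i-1]},x_i)$. If this univariate polynomial is zero, then $p$ is \emph{nullified} and contributes no roots. A root is named by its polynomial and its index.

A \emph{cylindrical cell} is described by one symbolic interval per level. The interval is either a \emph{section}, given by one root, or a \emph{sector} between two bounds, each of which is a root or infinite.

Unless stated otherwise, \emph{bounded} means bounded in terms of $n$ and $d$, and the same applies to the constants in $O$, $\Omega$ and $\Theta$.

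\subsection{Counting and partitioning}

\begin{theorem}[Warren \cite{Warren}; Pollack and Roy \cite{PR}]\label{thm:warren}
Any $r\ge1$ polynomials of bounded degree in $i\le n$ variables realize $O(r^i)$ sign vectors. The complement in $\R^i$ of the zero set of a non-zero polynomial of degree at most $D\ge 1$ has $O(D^i)$ connected components.
\end{theorem}

\begin{theorem}[Guth \cite{Guth}]\label{thm:guth}
Let $\Gamma$ be a finite set of hypersurfaces in $\R^i$, each defined by a polynomial of degree at most $e$. For every $D\ge1$ there is a non-zero real polynomial of degree at most $D$ such that each connected component of the complement of its zero set meets at most $c(i,e)\,|\Gamma|/D$ members of $\Gamma$.
\end{theorem}

\section{Single cell computation}\label{sec:model}

\subsection{Previous work on counting cells}

The analyses in \cite{BK,LiXia,Levelwise} concern the work for one cell. We are not aware of published bounds on the number of cells for the root ordering heuristics, other than the bound inherited from CAD.

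The \textsc{biggest cell} heuristic closely resembles the \emph{vertical decomposition} of Chazelle, Edelsbrunner, Guibas and Sharir \cite{CEGS}, and Theorem~\ref{thm:main}(b) is essentially their count of floors and ceilings. Vertical decompositions have $O(m^{2n-4+\varepsilon})$ cells for $n\ge4$ \cite{Koltun}; see \cite{AES} for a recent account. Recursive polynomial partitioning gives search structures of size $O(m^{n+\varepsilon})$ \cite{AAEZ}. These are built for the whole space in advance. The point of Theorem~\ref{thm:optimal} is that each region is computed from its own sample in linear time, and that the bound holds for every sequence of samples.

Auxiliary polynomials are permitted by the proof system of \cite{Levelwise}. Promies, Nalbach, \'Abrah\'am and Wagner \cite{More} insert linear ones to make resultants cheaper. They show that doing so without restriction can make the search run forever.

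\subsection{The levelwise construction}

We identify polynomials that differ by a non-zero constant factor. For breaking ties we fix a total order on polynomials that refines the order by main degree.

\begin{definition}[Levelwise construction \cite{Levelwise}]\label{def:levelwise}
The input is a finite set $P$ of polynomials and a sample $s\in\R^n$. Initially the \emph{working polynomials} are the irreducible factors of the members of $P$. For $i=n,\dots,1$, let $P_i$ be the set of working polynomials of level $i$, and proceed as follows.
\begin{itemize}
\item \emph{Section case.} Suppose $s_i$ is a root over $s$ of some member of $P_i$. The first such member defines the section, and it is paired with every other member of $P_i$.
\item \emph{Sector case.} Otherwise, take from each member of $P_i$ its nearest root above $s_i$ and its nearest root below $s_i$, where they exist. These form an \emph{upper list} and a \emph{lower list}, both sorted by distance from $s_i$. The heads of the lists bound the sector and are paired with each other. Every other root is paired with one earlier root of its list:
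\begin{itemize}
\item \textsc{biggest cell}: with the head;
\item \textsc{chain}: with its predecessor;
\item \textsc{lowest degree barriers}: with the first among the earlier roots of least main degree.
\end{itemize}
\end{itemize}
For each pair with distinct polynomials, the irreducible factors of their resultant become working polynomials. So do the irreducible factors of certain discriminants and coefficients of members of $P_i$. In the sector case these are the discriminant and the leading coefficient of every member, and possibly a further coefficient if the leading one vanishes at $s_{[i-1]}$. In the section case some of them can be omitted.
\end{definition}

The section case is the equational constraint heuristic, used by the solver variants on which the evaluation in \cite{Levelwise} concentrates. We take barriers among the strictly earlier roots, following the illustration of that heuristic in \cite{Levelwise}.

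The construction may fail if a working polynomial is nullified. Otherwise it returns a connected cylindrical cell $C(s)\ni s$. By the correctness of the proof system \cite{Levelwise}, \emph{all working polynomials are sign-invariant on $C(s)$}.

Only finitely many non-zero polynomials can be obtained from $P$ by taking irreducible factors, coefficients, discriminants and resultants with respect to main variables. A point is \emph{generic} if none of them vanishes there. The construction does not fail on a generic sample.

\begin{definition}[Patterns and sparse heuristics]\label{def:sparse}
The \emph{pattern} of $s$ on level $i$ records the signs at $s_{[i-1]}$ of the coefficients and discriminants of the members of $P_i$, their numbers of roots over $s$, and the outcomes of all comparisons among these roots and $s_i$. We assume that every choice made on level $i$ is a function of $P$ and the patterns on levels $n,\dots,i$. A heuristic for choosing the pairs is \emph{sparse} if it obeys this assumption and selects $O(|P_i|)$ pairs on level $i$.
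\end{definition}

With a sparse heuristic, each level multiplies the number of working polynomials by a bounded factor. So there are $O(m)$ of them for each sample, all of bounded degree.

\section{Upper bounds}\label{sec:upper}

\subsection{Sparse heuristics and the biggest cell heuristic}

\begin{lemma}\label{lem:tests}
Let $p,p'$ be polynomials of level $i$ and bounded degree, possibly equal.
\begin{enumerate}
\item[(i)] The part of the pattern that concerns $p$ and $p'$ and does not involve $s_i$ is determined by the signs of boundedly many polynomials of bounded degree in $x_1,\dots,x_{i-1}$.
\item[(ii)] The position of $s_i$ among the roots of $p$ is determined by the signs of boundedly many polynomials of bounded degree in $x_1,\dots,x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of these data is given by boundedly many first-order conditions on the coefficients of two univariate polynomials of bounded degree, and in (ii) on $s_i$. Eliminate the quantifiers with the coefficients as free variables, then substitute the coefficients of $p$ and $p'$.
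\end{proof}

The \emph{unary tests} of $p$ are the polynomials from (ii) and those from (i) with $p'=p$. The \emph{binary tests} of a pair $p\ne p'$ are those from (i).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix the patterns above level $i$. This fixes $P_i$. By Lemma~\ref{lem:tests}(i) and Theorem~\ref{thm:warren}, the part of the pattern that does not involve $s_i$ has $O(m^{2(i-1)})$ possible values. For each of them $s_i$ has $O(m)$ possible positions. The patterns determine the cell, and $\sum_{i=1}^n(2i-1)=n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We claim that once the symbolic intervals above level $i$ are fixed, the working polynomials obtained so far lie in a fixed set $A$ of $O(m)$ polynomials of bounded degree. This is clear for $i=n$. Given $A$, there are $O(m^2)$ possible intervals on level $i$. Every pair chosen on this level contains a polynomial that defines the interval. So it suffices to add to $A$ the factors of $O(m)$ resultants, discriminants and coefficients. Altogether there are $O(m^{2n})$ sequences of intervals.
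\end{proof}

\subsection{The chain heuristic}

The proof of (a) distinguishes all orders of the roots, although similar orders give almost the same chain. We therefore group the samples so that the chains of a whole group use only $O(m)$ pairs between them. The differences within a group are resolved on the next level, at no extra asymptotic cost.

\begin{lemma}\label{lem:adjacent}
Consider a family of linear orders on a set of $r$ elements. Call a pair \emph{unstable} if its relative order is not the same throughout the family. If there are $U$ unstable pairs, then at most $2r+8U$ pairs are adjacent in some order of the family.
\end{lemma}

\begin{proof}
Fix one order of the family for reference, and let $u(a)$ be the number of unstable pairs containing $a$. Suppose $a$ and $b$ are adjacent in some order, and $u(a)\ge u(b)$. Every element between them in the reference order forms an unstable pair with $a$ or with $b$. So their distance in the reference order is at most $1+2u(a)$. This leaves at most $2+4u(a)$ choices of $b$ for each $a$, and $\sum_a u(a)=2U$.
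\end{proof}

\begin{lemma}\label{lem:partition}
Let $\mathcal F$ and $\mathcal G$ be families of $O(m)$ and $O(m^2)$ polynomials of bounded degree in $x_1,\dots,x_i$, with repetitions allowed. Every finite set $S\subseteq\R^i$ can be split into $O(m^i)$ classes such that, on each class, all members of $\mathcal F$ and all but $O(m)$ members of $\mathcal G$ have constant sign.
\end{lemma}

\begin{proof}
For each non-constant member $f$ of either family choose $\varepsilon_f>0$ below all non-zero values $|f(s)|$, $s\in S$. By avoiding finitely many values at each choice, we may assume that the non-empty sets $\{f=\varepsilon_f\}$ and $\{f=-\varepsilon_f\}$ are smooth hypersurfaces and are all distinct. For $s\in S$, the sign of $f(s)$ can be read from the position of $f(s)$ relative to $\pm\varepsilon_f$. This position does not change when $s$ is moved slightly.

Apply Theorem~\ref{thm:guth} with $D=m$ to the hypersurfaces of each family, and let $g$ be the product of the two polynomials obtained. The set $\{g\ne0\}$ has $O(m^i)$ components. Each meets $O(1)$ hypersurfaces from $\mathcal F$ and $O(m)$ from $\mathcal G$. Move every point of $S$ slightly into a component, and group the original points accordingly. If neither hypersurface of $f$ meets a component, then $f$ has constant sign on the corresponding group. Finally, split each group by the signs of the $O(1)$ remaining members of $\mathcal F$.
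\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(c)]
Let $S$ be a finite set of samples on which the construction succeeds. We show for $i=n,\dots,0$ that $S$ can be split into $O(m^{n+(n-1)+\dots+(i+1)})$ classes with the following property. Each class has sets $A$ and $Q$ of $O(m)$ polynomials of bounded degree in $x_1,\dots,x_i$ such that:
\begin{enumerate}
\item[(1)] for every sample of the class, $A$ contains all working polynomials of level at most $i$ that are present when the levels above $i$ have been processed;
\item[(2)] two samples of the class that give the same signs to $Q$ have the same patterns on all levels above $i$.
\end{enumerate}
For $i=n$ take one class, let $A$ consist of the irreducible factors of the input, and let $Q=\emptyset$.

Consider a class for some $i\ge1$. Let $\mathcal F$ consist of $Q$ and the unary tests of the level $i$ members of $A$. Let $\mathcal G$ consist of the binary tests of these members, listed separately for each pair. Apply Lemma~\ref{lem:partition} to the points $s_{[i]}$, and let $S'$ be one of the $O(m^i)$ resulting subclasses.

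By (2), the patterns above level $i$ are constant on $S'$. Hence $P_i$ is constant on $S'$. The unary tests have constant signs too. Let $Q'$ be the set of the $O(m)$ binary tests whose signs vary on $S'$. They involve only $x_1,\dots,x_{i-1}$, and on $S'$ their signs determine the pattern on level $i$. Thus (2) holds for $S'$ and $Q'$, with $i-1$ in place of $i$.

Next we count the pairs used on level $i$ by all the samples in $S'$. The unary tests determine which polynomials have the root $s_i$. If there are any, all samples use the same section polynomial and the same $O(m)$ pairs. Otherwise the unary tests determine which indexed roots belong to each list. Reversing the lower list and appending the upper list gives, for each sample, a linear order on one fixed set of $O(m)$ indexed roots. The pairs used are exactly the adjacent ones. Ties are broken in a fixed way, so two roots can be unstable only if a binary test of their polynomials varies on $S'$. There are therefore $O(m)$ unstable pairs, and Lemma~\ref{lem:adjacent} shows that $O(m)$ pairs are used in total.

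Let $A'$ consist of the members of $A$ of level below $i$, the factors of the resultants of these pairs, and the factors of all discriminants and coefficients of members of $P_i$. Then $|A'|=O(m)$ and (1) holds. This completes the induction.

For $i=0$, property (2) says that all samples of a class have the same patterns, and so the same cell. Hence every finite set of samples yields $O(m^{n(n+1)/2})$ cells.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Motivating example}

\begin{example}
Let $L$ be very large and let the sample lie in the unit cube. Suppose that level $j$ contains a \emph{pointer} $x_j-L\varphi$, where the \emph{phase} $\varphi$ is a function of $x_1$ with value in $(0,1)$. Suppose it also contains the \emph{marks} $Mx_j+x_{j-1}-Lg$ for $g\in[1..M]$. Their roots are close to $Lg/M$, like the marks on a ruler. Unless $M\varphi$ is almost an integer, the chain pairs the pointer with the mark $g=\lceil M\varphi\rceil$. The resultant is
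\[
x_{j-1}-L(g-M\varphi).
\]
This is again a pointer. Its phase is again in $(0,1)$, but it moves $M$ times as fast. So each level reads one more base $M$ digit of $x_1$, and the cell must keep all these digits fixed.
\end{example}

Iterated piecewise linear maps also underlie the CAD lower bound of Brown and Davenport \cite{BD}. There the iteration is encoded by quantifiers, whereas here the heuristic performs it. To reach the exact exponent, we read all coordinates at once on rulers of very different sizes, and we put many evenly spaced pointers on each ruler.

\subsection{The chain heuristic}

Let $q$ be a large integer and put
\[
M=q+1,\qquad \delta=\frac1{2qM^n},\qquad R=2(2M)^n .
\]
Fix an integer $L>R/\delta$. For $k\in\Z$ define the linear polynomials
\begin{align*}
\varphi_{a,j,k}&=(-M)^{n-j}x_a+k/q, &
\pi_{a,j,k}&=x_j-L^a\varphi_{a,j,k} &&(1\le a\le j\le n),\\
&&\gamma_{a,j,g}&=Mx_j+x_{j-1}-L^ag &&(1\le a<j\le n,\ g\in[1..M]).
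\end{align*}
We call $\pi_{a,j,k}$ a pointer with phase $\varphi_{a,j,k}$, and $\gamma_{a,j,g}$ a mark. Both have level $j$ and belong to \emph{group} $a$. For $a<j$, substitution gives, up to sign,
\begin{equation}\label{eq:step}
\res_{x_j}(\pi_{a,j,k},\gamma_{a,j,g})=\pi_{a,j-1,gq-Mk},
\qquad
\varphi_{a,j-1,gq-Mk}=g-M\varphi_{a,j,k}.
\end{equation}
The input $P$ consists of all marks and the pointers $\pi_{a,n,k}$ with $|k|\le q$. It has $O(q)$ members. All working polynomials are linear, so their discriminants and leading coefficients play no role. In the sector case, the chain pairs exactly the adjacent roots on each level.

The \emph{test points} are given by
\[
s_a=\frac{h_a+1/2}{qM^{n-a}},\qquad h_a\in[0..qM^{n-a}-1],\quad a\in[1..n].
\]
There are at least $q^{n(n+1)/2}$ of them. At a test point, every phase $\varphi_{a,j,k}$ is an odd multiple of $1/(2qM^{j-a})$. So its distance from $\frac1q\Z$ exceeds $\delta$. We perturb the test points very slightly so that they become generic and keep this property.

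Fix a test point $s$ and run the construction on it. Call a working polynomial \emph{regular} if it is a mark, or a pointer $\pi_{a,j,k}$ with $|k|\le(2M)^{n-j}q$. Put $K=n3^n$.

\begin{lemma}\label{lem:regular}
On level $j$, the regular roots of group $a<j$ have absolute values in $[\delta L^a,RL^a]$, and those of group $j$ have absolute values at most $R$. These ranges are disjoint. At most $K$ working polynomials are not regular.
\end{lemma}

\begin{proof}
The phase of a regular pointer has absolute value in $[\delta,R]$. The root $(L^ag-s_{j-1})/M$ of a mark lies in $[L^a/(2M),L^a]$. The root of $\pi_{j,j,k}$ has absolute value at most $2|k|/q\le R$. The ranges are disjoint because $\delta L>R$.

It follows that, on each level, at most $2n$ adjacent pairs consist of regular roots from different groups. Within a group, two marks have a constant resultant, and so do two pointers. A regular pointer and a mark of the same group give a regular pointer by \eqref{eq:step}. Finally, each irregular root lies in at most two pairs. So if there are $e$ irregular polynomials before a level is processed, there are at most $3e+2n$ afterwards. Starting from $e=0$, this stays below $K$.
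\end{proof}

Call a regular working pointer \emph{live} if its phase at $s$ lies in $(0,1)$.

\begin{lemma}\label{lem:live}
For each $a$, group $a$ has at least $q-nK$ live pointers on level $a$.
\end{lemma}

\begin{proof}
On level $n$ it has exactly $q$. Consider a live pointer of group $a$ on a level $j>a$, with phase value $\varphi$. Let $g=\lceil M\varphi\rceil\in[1..M]$. By \eqref{eq:step}, $g-M\varphi$ is the value of a phase, so it lies in $(\delta,1)$. The root of $\gamma_{a,j,g}$ exceeds the root of the pointer by
\[
\frac{L^a(g-M\varphi)-s_{j-1}}{M}\in\Bigl(0,\frac{L^a}{M}\Bigr).
\]
The marks of the group are $L^a/M$ apart, and its pointers are at least $L^a/q$ apart. Together with Lemma~\ref{lem:regular}, this shows that the gap between the two roots contains no regular root. It also shows that the gaps of different live pointers are disjoint.

Distinct working polynomials have distinct roots, since $s$ is generic. At most $K$ of the gaps contain an irregular root. For every other gap the pointer is paired with its mark, which gives a live pointer on level $j-1$.

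These new pointers are distinct. Indeed, two live phases differ by $i/q$ with $0<|i|<q$. Since $M\equiv1\pmod q$, the new phases differ by $-i/q$ modulo $1$. So at most $K$ live pointers are lost per level.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Let $C(r)$ be the cell of an arbitrary sample $r$, and suppose it contains a test point $s$. We first show that $C(r)=C(s)$. Every working polynomial for $r$ is sign-invariant on $C(r)$ and non-zero at $s$. So it has the same non-zero sign at $r$ and $s$, and all levels for $r$ are sectors. The difference of two adjacent roots is a non-zero constant or a constant multiple of a working polynomial. Hence these roots have the same order over $s$ as over $r$, and $s_j$ has the same position among them as $r_j$. By induction from level $n$ downwards, the two computations coincide.

Now let $q>nK$, and let $s,s'$ be test points in one cell, with indices $h_a,h'_a$. Then $C(s)=C(s')$. Fix $a$. Exactly $q$ of the phases $\varphi_{a,a,k}$ have their value at $s$ in $(0,1)$, and these values are spaced $1/q$ apart. By Lemma~\ref{lem:live}, one of the $nK+1$ smallest belongs to a working pointer $x_a-L^a\varphi$. Thus
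\[
\delta<\varphi(s)<(nK+1)/q .
\]
This pointer is negative at $s$, hence also at $s'$, and so $\varphi(s')>0$. Up to the small perturbation,
\[
\varphi(s)-\varphi(s')=(-1)^{n-a}(h_a-h'_a)/q .
\]
Therefore $(-1)^{n-a}(h_a-h'_a)\le nK+1$. Exchanging $s$ and $s'$ gives $|h_a-h'_a|\le nK+1$.

So every cell contains at most $(nK+2)^n$ test points. Taking $q=\Theta(m)$ with $|P|\le m$, we need $\Omega(m^{n(n+1)/2})$ cells to cover them.
\end{proof}

\subsection{The lowest degree barriers heuristic}

On linear input this heuristic coincides with \textsc{biggest cell}, so a different construction is needed. We give each group its own main degree, which makes the nearest pointer of each group a barrier. A digit is then read off from which pointer is nearest.

\paragraph{A family of cubics}
Let $M$ be a positive multiple of $10$. For a positive integer $r$ and $g\in[M..2M]$ put
\[
F(T)=\tfrac54+2T^2+\frac{T-T^3}{r},\qquad F_g(X)=F(MX-g).
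\]
The critical points of $F$ are $(2r\pm\sqrt{4r^2+3})/3$. They are conjugate irrationals, because $4r^2+3$ lies strictly between two consecutive squares. The critical values $c^-<c^+$ are distinct and conjugate, so they are irrational too.

Choose $r$ so large that $F$ is within $1/100$ of $\frac54+2T^2$ on $[-2M,2M]$, and that the local maximum lies to the right of $2M$. Then:
\begin{enumerate}
\item[(F1)] $c^\pm>1$, and $F_g(0)>2$ for all $g$.
\item[(F2)] For $X\in(1,2)$, all $F_g(X)$ exceed $1$ and the least of them is below $2$.
\item[(F3)] For $|Y|<1$, the equation $F_g(X)=Y$ has exactly one real solution. It is simple, exceeds $2$, and is bounded in terms of $M$ and $r$.
\item[(F4)] On $J_g=\{X:0<MX-g<2/5\}$, where $g<2M$, the unique least member of the family is $F_g$. Moreover $F_g(J_g)\supseteq[1.3,1.5]$.
\end{enumerate}
Let $G$ be the set of the $M/5$ indices $g$ with $J_g\subseteq[1.3,1.5]$.

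\paragraph{The input}
Let $k=\lfloor n/2\rfloor$. For $a\in[1..k]$ put $D_a=2(k-a)+1$, and choose primes $L_1\ll\dots\ll L_k$ as specified below. With $g$ ranging over $[M..2M]$, the input consists of
\begin{align*}
&\text{pointers} && x_n^{D_a}-L_aF_g(x_a),\\
&\text{gates} && x_{j-1}^{D_a}-L_aF_g(x_j^{D_a}/L_a) &&(j\in[k+2..n]),\\
&\text{walls} && x_a-1,\quad x_a-2,\quad 2x_j^{2k}-1 &&(j\in[k+1..n]).
\end{align*}
These are $O(M)$ polynomials of degree at most $3n$. The walls enclose the open box $\Omega$ given by $1<x_a<2$ for $a\le k$ and $2x_j^{2k}<1$ for $j>k$.

We need some irreducibility facts, all of which follow from Eisenstein's criterion. The walls are irreducible. So are the gates, since $F_g(x^{D_a}/L_a)$ has a simple root. For all sufficiently large primes $L_a$, the following are irreducible as well:
\begin{equation}\label{eq:irred}
x_j^{D_a}-L_a\psi(x_a),\qquad
x_j^{D_a}-L_aF_g(0),\qquad
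(x_j^{D_a}-L_ac^-)(x_j^{D_a}-L_ac^+).
\end{equation}
Here $\psi$ is any composition of between $1$ and $n$ of the maps $F_g$. For the first two, apply the criterion at $L_a$. For the third, take $L_a$ unramified in $\Q(c^-)$ and coprime to $c^-$. Then the first factor is irreducible over that field, so its roots have degree $2D_a$ over $\Q$.

\begin{lemma}\label{lem:ldb}
Let the primes $L_a$ increase sufficiently fast, and let $s\in\Omega$. For every $j>k$, the set $P_j$ consists of the wall and the gates of level $j$, some univariate polynomials from \eqref{eq:irred}, and the pointers
\[
x_j^{D_a}-L_aF_g(\psi_{a,j}(x_a)),\qquad a\in[1..k],\ g\in[M..2M].
\]
Here $\psi_{a,n}$ is the identity and $\psi_{a,j-1}=F_{g(a,j)}\circ\psi_{a,j}$, where the index $g(a,j)$ minimizes $F_g(\psi_{a,j}(s_a))$. If the construction succeeds, then $g(a,j)$ minimizes $F_g(\psi_{a,j}(y_a))$ for every $y\in C(s)$.
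\end{lemma}

\begin{proof}
The description of $P_n$ is clear. Suppose the description of $P_j$ holds. By (F2) and induction, $\psi_{a,j}(s_a)\in(1,2)$. Assign the polynomials containing $L_a$ to group $a$, and measure their roots by $X=x_j^{D_a}/L_a$. This is an increasing function of $x_j$, as $D_a$ is odd.

By (F1)--(F3), every root of group $a$ has $1<X\le R'$, where $R'$ depends only on $M$ and $r$. So level $j$ is a sector, and its lower list contains only a root of the wall. If the primes increase fast enough, the upper list consists of the other root of the wall, followed by the groups $1,\dots,k$ in this order.

All polynomials of group $a$ have main degree at least $D_a$. The wall and the earlier groups have larger main degrees. The roots of main degree exactly $D_a$ in group $a$ come from the pointers and possibly from $X=F_g(0)>2$. By (F2), the first of them is the root of a pointer with minimal value, and it has $X<2$. Call its index $g(a,j)$. This root is the barrier of every later root of the group. In particular it is paired with all other pointers of the group and, by (F3), with all its gates.

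A gate is never a barrier, because a root of smaller main degree precedes it. So each gate occurs in exactly one pair. Up to a constant factor, the resultant of this pair is
\[
\bigl(x_{j-1}^{D_a}-L_aF_g(\psi_{a,j-1}(x_a))\bigr)^{D_a}.
\]
This supplies the pointers of level $j-1$. The discriminant of a gate is univariate. It vanishes only where $x_{j-1}^{D_a}/L_a$ is a critical value of $x\mapsto F_g(x^{D_a}/L_a)$, and these values are among $c^-$, $c^+$ and $F_g(0)$. So its irreducible factors occur in \eqref{eq:irred}. All leading coefficients are constant. All other resultants and discriminants involve only $x_1,\dots,x_k$. This proves the description of $P_{j-1}$ when $j-1>k$.

Finally, the resultant of the barrier with another pointer of its group is a constant times a power of $(F_g-F_{g(a,j)})\circ\psi_{a,j}$. The irreducible factors of this difference are working polynomials. So the difference has constant sign on $C(s)$, which gives the last claim.
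\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Choose any array of digits $g_{a,j}\in G$, for $a\le k<j$. By (F4), there is a non-empty open set of values $y_a$ with
\[
y_a\in J_{g_{a,n}},\qquad F_{g_{a,n}}(y_a)\in J_{g_{a,n-1}},\qquad\text{and so on down to } J_{g_{a,k+1}}.
\]
Pick a generic test point $y\in\Omega$ that has these properties for all $a$.

Suppose $y\in C(s)$. The walls are sign-invariant on this cell, so $s\in\Omega$. The minimizer in (F4) is unique. Hence Lemma~\ref{lem:ldb} gives $g(a,j)=g_{a,j}$ for all $a$ and $j$, by induction from $j=n$ downwards. So no cell contains test points of two different arrays. There are $(M/5)^{k(n-k)}$ arrays, and $k(n-k)=\lfloor n^2/4\rfloor$. Take $M=\Theta(m)$.
\end{proof}

\section{A proof rule with optimal runs}\label{sec:rule}

\subsection{The region of a sample}

Let $P=\{p_1,\dots,p_m\}$, and let $N\le\binom{n+d}{n}$ be the number of monomials that occur in $P$. When $m$ is much larger than $N$, the input satisfies many linear relations, which the levelwise rules do not use. We use them to infer all $m$ signs from comparisons between a few polynomials. Inference from such comparisons appears in the work of Kane, Lovett and Moran on point location \cite{KLM}.

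Fix a sample $s$. Let $Z=Z(s)=\{i:p_i(s)=0\}$, and let $I$ be the set of the other indices. Let $U$ be the span of the $p_i$ with $i\in Z$. A \emph{basis} is a set $B\subseteq I$ whose polynomials form a basis of $\operatorname{span}(P)/U$. All bases have the same size $k\le N$. Given $B$, write
\[
p_i\equiv\sum_{b\in B}a_{ib}p_b\pmod U,\qquad
w_{ib}(y)=\frac{a_{ib}\,p_b(y)}{p_i(y)}\qquad(i\in I,\ b\in B).
\]
The $a_{ib}$ are rational. If $Z(y)=Z$, then $\sum_b w_{ib}(y)=1$.

Choose $B$ so that $|w_{ib}(s)|\le2$ for all $i$ and $b$. This says that $B$ is a $2$-approximate \emph{barycentric spanner} of the vectors $p_i/p_i(s)$ modulo $U$. Awerbuch and Kleinberg \cite{AK} find such a spanner with $O(k^2\log 2k)$ linear optimizations over the given vectors. Given the values $p_i(s)$, this takes $m$ times a polynomial in $N$ arithmetic operations and comparisons.

For $i\in I$, let $\beta(i)\in B$ maximize $|w_{ib}(s)|$ over $b$. Then
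\begin{equation}\label{eq:dominant}
1/N\le|w_{i\beta(i)}(s)|\le2,
\end{equation}
and $\beta(b)=b$ for $b\in B$. For distinct $b,c\in B$ put
\[
\lambda_{bc}=\max\{|a_{ic}/a_{ib}|:\beta(i)=b\},\qquad
z_{bc}(y)=\lambda_{bc}\,\frac{p_c(y)}{p_b(y)} .
\]
Let $i(b,c)$ be an index that attains the maximum. For this index $i$ we have $z_{bc}=\pm w_{ic}/w_{ib}$, with a constant sign. In particular $|z_{bc}(s)|\le1$. Let $q_{bc}$ be a multiple of $1/(4N)$ nearest to $z_{bc}(s)$.

\begin{definition}[Region of a sample]
The set $Q(s)$ consists of a basis of $U$ chosen from $P$, the polynomials $p_b$ for $b\in B$, and the polynomials
\[
\lambda_{bc}p_c-\Bigl(q_{bc}\pm\frac1{4N}\Bigr)p_b\qquad(b,c\in B,\ b\ne c).
\]
The \emph{region} $K(s)$ is the set of points at which every member of $Q(s)$ has the same sign as at $s$.
\end{definition}

Thus $Q(s)$ has at most $2N^2$ members, all rational and of degree at most $d$. A point $y$ lies in $K(s)$ if and only if $U$ vanishes at $y$, $\sgn p_b(y)=\sgn p_b(s)$ for all $b\in B$, and $|z_{bc}(y)-q_{bc}|<1/(4N)$ for all $b\ne c$. In the notation of \cite{Levelwise}, the new rule reads as follows.

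\begin{proofrule}\label{rule}
For $p\in P$ and $R\subseteq\R^n$:
\[
\textit{sample}(s)(R),\quad \forall f\in Q(s).\ \textit{sgn\_inv}(f)(R)\quad\vdash\quad\textit{sgn\_inv}(p)(R).
\]
\end{proofrule}

\begin{lemma}\label{lem:correct}
The set $P$ is sign-invariant on $K(s)$. Hence Rule~\ref{rule} is correct.
\end{lemma}

\begin{proof}
The $p_i$ with $i\in Z$ vanish on $K(s)$. Let $i\in I$ and $b=\beta(i)$. Wherever $U$ vanishes and $p_b$ does not, we have
\begin{equation}\label{eq:unit}
p_i=a_{ib}\,p_b\,u_i,\qquad u_i=1+\sum_{c\ne b}\theta_{ic}z_{bc},\qquad|\theta_{ic}|\le1 .
\end{equation}
Here $\theta_{ic}=a_{ic}/(a_{ib}\lambda_{bc})$, or $\theta_{ic}=0$ if $\lambda_{bc}=0$. By \eqref{eq:dominant}, $|u_i(s)|=1/|w_{ib}(s)|\ge1/2$. For $y\in K(s)$ we have $|z_{bc}(y)-z_{bc}(s)|<3/(8N)$, so $|u_i(y)-u_i(s)|<3/8$. Thus $u_i$ and $p_b$ keep their signs on $K(s)$, and so does $p_i$.
\end{proof}

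For $X\subseteq\R^n$, let $h_X(D)\le\binom{D+n}{n}$ be the dimension of the space of functions on $X$ given by real polynomials of degree at most $D$. In the next theorem $n$ and $d\ge1$ need not be fixed. Its proof is in the appendix.

\begin{theorem}\label{thm:regions}
Let $s^{(1)},\dots,s^{(T)}\in X$ satisfy $s^{(j)}\notin K(s^{(l)})$ whenever $l<j$. Then
\[
T\le(2N)^{cN^5}\,h_X(5N^4md)
\]
for an absolute constant $c$. This holds however the spanners are chosen and ties are broken.
\end{theorem}

\subsection{Algorithm to construct a single cell}

The algorithm keeps a list of regions, which is initially empty. On a sample $s$ it does the following.
\begin{enumerate}
\item If $s$ lies in no stored region, compute $Q(s)$ and store $K(s)$.
\item Let $K(r)$ be the first stored region that contains $s$.
\item Return the cell containing $s$ in Collins' CAD for $Q(r)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
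The returned cell contains $s$ and is sign-invariant for $Q(r)$, so it lies in $K(r)$. By Lemma~\ref{lem:correct} it is sign-invariant for $P$. Collins' algorithm does not fail. Since $N$ is bounded, the claims about degrees and operation counts follow from the construction.

The samples that create new regions satisfy the hypothesis of Theorem~\ref{thm:regions} with $X=\R^n$. So $O(m^n)$ regions are stored. Each region gives rise to a bounded number of cells, and the cells of a run are distinct.
\end{proof}

\section{Qualitative observations}\label{sec:obs}

\subsection{The biggest cell heuristic is not always the best}

Theorem~\ref{thm:main} favours \textsc{biggest cell} in the worst case. On a particular region the ranking can be reversed, which agrees with the experimental finding of \cite{Levelwise} that the heuristics solve different instances.

\begin{example}
Let $n\ge2$, let $\varepsilon>0$ be a sufficiently small rational, and put
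\[
u=(x_n-1)\prod_{a<n}(x_n-3a-x_a)-\varepsilon .
\]
This polynomial is irreducible, being linear in $x_1$ with coprime coefficients. Let $P$ consist of $u$ and the polynomials $x_a$, $x_a-1$ and $x_n-3a-g/M$, for $a<n$ and $g\in[1..M]$. Let $\Omega$ be the part of $(0,1)^{n-1}\times\R$ below the lowest root of $u$. A cell that meets $\Omega$ lies in $\Omega$.

For a sample in $\Omega$, both \textsc{chain} and \textsc{lowest degree barriers} pair $u$ only with $x_n-3-1/M$. Their other resultants on level $n$ are constants. So they produce a bounded number of cells in $\Omega$.

The \textsc{biggest cell} heuristic makes every $u(x_1,\dots,x_{n-1},3a+g/M)$ sign-invariant. These polynomials separate the $M^{n-1}$ points with $x_n=0$ and $x_a=(h_a+1/2)/M$, $h_a\in[0..M-1]$. So it needs at least $M^{n-1}$ cells to cover $\Omega$.
\end{example}

\subsection{Equational constraints and certificates}

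Suppose all samples lie in a fixed real algebraic set $X$ of dimension $\kappa$, as when the search respects some equational constraints. Then $h_X(D)=O(D^\kappa)$. So the runs of the new construction have length $O(m^\kappa)$, with a constant that also depends on $X$. The algorithm does not have to know $X$.

The proof of Lemma~\ref{lem:correct} remains valid if the monomials are treated as independent unknowns. Each use of Rule~\ref{rule} therefore rests on an implication of linear arithmetic, which has a certificate by Farkas' lemma.

\section{Conclusions and future work}\label{sec:concl}

\subsection{Future work}

We have not determined the exact exponents of the other two heuristics. Our results place that of \textsc{biggest cell} between $n$ and $2n$. For $d\ge3n$ they place that of \textsc{lowest degree barriers} between $\lfloor n^2/4\rfloor$ and $n^2$.

The lower bounds assume a fixed variable ordering, and all our bounds concern a fixed set of polynomials. In NLSAT the set varies from conflict to conflict and includes the boundaries of learned cells, so complete runs need a separate analysis.

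The constants in the upper bounds on the numbers of cells still reflect the doubly exponential growth of degrees under projection. The constant in Theorem~\ref{thm:regions} has not been optimized, and Rule~\ref{rule} has not been implemented. It reduces the input only when there are many more polynomials than monomials.

\subsection{Conclusion}

For fixed dimension and degree, taking linearly many resultants per level, chosen by comparisons, lowers the exponent of $m$ from exponential in $n$ to at most $n^2$. Which resultants are taken still matters. The exponent is linear in $n$ for \textsc{biggest cell}, exactly $n(n+1)/2$ for \textsc{chain}, and quadratic in $n$ for \textsc{lowest degree barriers} once $d\ge3n$. One further rule, based on linear algebra, attains the optimal exponent $n$ for every sequence of samples.

\appendix
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Counting the regions}

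We prove Theorem~\ref{thm:regions}. To each sample we attach a polynomial of degree at most $5N^4md$ which, after rescaling, is large at that sample and small at most of the others. The matrix of values then has rank proportional to $T$. This extends the argument by which R\'onyai, Babai and Ganapathy count zero-patterns \cite{RBG}. Geometrically, the column space of the matrix $w(y)$ is the image of $y$ in Kapranov's visible contour \cite{Kapranov}, but we use nothing from that theory.

Fix a set $Z\ne[1..m]$, and consider points $y$ with $Z(y)=Z$. For a basis $B'$ put
\[
v_{B'}(y)=\frac{|\det B'|}{\prod_{b\in B'}|p_b(y)|},\qquad v(y)=\max_{B'}v_{B'}(y),
\]
where determinants refer to a fixed coordinate system on $\operatorname{span}(P)/U$.

Let $s$ be a sample of the sequence with $Z(s)=Z$, and let $B$, $w$, $z$ be its data from Section~\ref{sec:rule}. The ratio $v_{B'}(y)/v_B(y)$ is the absolute value of the minor of $w(y)$ with rows $B'$. In particular,
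\begin{equation}\label{eq:cramer}
|w_{ib}(y)|=v_{B-b+i}(y)/v_B(y)\qquad\text{if }a_{ib}\ne0,
\end{equation}
where $B-b+i$ is the basis obtained by exchanging $b$ for $i$.

Let $\mathcal B(s)$ be the list consisting of $B$ and the bases $B-b+i(b,c)$ for $b\ne c$. Pad it with copies of $B$ to length $N^2$, and define
\[
\rho_s(y)=\prod_{B'\in\mathcal B(s)}\frac{v_{B'}(y)}{v(y)}\in(0,1].
\]
The entries of $w(s)$ are at most $2$ in absolute value, so $v(s)\le(2N)^Nv_B(s)$. By \eqref{eq:dominant} and \eqref{eq:cramer}, $v_{B'}(s)\ge v_B(s)/N$ for all $B'\in\mathcal B(s)$. Hence
\begin{equation}\label{eq:diag}
\rho_s(s)\ge(2N)^{-2N^3}.
\end{equation}

\begin{lemma}\label{lem:local}
For $\tau\ge1$, at most $(4N\tau)^{6N^2}$ samples $y$ of the sequence satisfy $Z(y)=Z$ and $\rho_s(y)\ge1/\tau$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the largest absolute value of an entry. For such a sample $y$, every factor of $\rho_s(y)$ is at least $1/\tau$. By \eqref{eq:cramer} we get $\|w(y)\|\le\tau$, and $|w_{ib}(y)|\ge1/\tau$ for $i=i(b,c)$. Since $z_{bc}=\pm w_{ic}/w_{ib}$ for this $i$, and $u_i=1/w_{i\beta(i)}$ for all $i\in I$, it follows that
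\[
\|z(y)\|\le\tau^2,\qquad|u_i(y)|\ge1/\tau .
\]

Put $\eta=1/(800N^5\tau^4)$, and cover $[-\tau^2,\tau^2]^{k(k-1)}$ by a grid of cubes of side $\eta$. Classify the samples by a cube containing $z(y)$ and by the signs of the $p_b(y)$, $b\in B$. The number of classes is at most
\[
2^N(1601N^5\tau^6)^{N^2-N}\le(4N\tau)^{6N^2}.
\]
Suppose that two samples $y,y'$ lie in one class, with $y$ the earlier. We show that $y'\in K(y)$, which is a contradiction.

By \eqref{eq:unit}, $|u_i(y)-u_i(y')|\le N\eta<1/\tau$. So every $p_i$ has the same sign at $y$ and $y'$. For $b=\beta(i)$ we have $w_{ib}=1/u_i$, and $w_{ic}=\theta_{ic}z_{bc}w_{ib}$ for $c\neq b$. The first of these changes by at most $N\tau^2\eta$ between $y$ and $y'$, and the second by at most $\tau\eta+N\tau^4\eta$. Thus
\[
\|w(y)-w(y')\|\le2N\tau^4\eta .
\]

We now pass to the data $\tilde B$, $\tilde w$, $\tilde z$ chosen for $y$. A subscript on a matrix selects rows. Changing bases gives $\tilde w=w\,\tilde w_B$ and $w=\tilde w\,w_{\tilde B}$ at both points. Moreover $\tilde w_{\tilde B}$ is the identity matrix. Put $Y=w(y')\,\tilde w(y)_B$. Since $\|\tilde w(y)\|\le2$,
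\[
\|Y-\tilde w(y)\|\le 4N^2\tau^4\eta=\frac1{200N^3}=:\varepsilon .
\]
The columns of $Y$ lie in the column space of $\tilde w(y')$, so $Y=\tilde w(y')Y_{\tilde B}$. Write $Y_{\tilde B}=\mathrm{Id}+\Delta$, so that $\|\Delta\|\le\varepsilon$. Then
\[
\tilde w(y')-\tilde w(y)=\bigl(Y-\tilde w(y)\bigr)-\tilde w(y')\Delta .
\]
For $\mu=\|\tilde w(y')-\tilde w(y)\|$ this gives $\mu\le\varepsilon+N\varepsilon(2+\mu)$. Hence $\mu\le6N\varepsilon\le1/(2N)$.

Each coordinate of $\tilde z$ is, up to a constant sign, a quotient of two entries of $\tilde w$. At $y$ this quotient has absolute value at most $1$, and its denominator has absolute value at least $1/N$. Therefore
\[
\|\tilde z(y')-\tilde z(y)\|\le\frac{2\mu}{1/(2N)}\le24N^2\varepsilon<\frac1{8N}.
\]
The rounded values used in $K(y)$ are within $1/(8N)$ of $\tilde z(y)$. So $y'\in K(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
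Suppose that $T_Z\ge1$ samples of the sequence have the zero set $Z\neq[1..m]$. Put $A=4N^2$. Let $G_Z$ be the square matrix with entries $\rho_s(y)^A$, where $s$ and $y$ range over these samples. Group the entries of a row by the ranges $2^{-t-1}<\rho_s(y)\le2^{-t}$. Lemma~\ref{lem:local} then gives
\[
\sum_y\rho_s(y)^{2A}\le\sum_{t\ge0}(4N2^{t+1})^{6N^2}\,2^{-8N^2t}\le2(8N)^{6N^2}.
\]
Every real square matrix $G$ satisfies $(\tr G)^2\le\rank(G)\sum_{l,j}G_{lj}^2$; compare \cite{Alon}. Indeed, $|\tr G|$ is at most the sum of the singular values, and the Cauchy--Schwarz inequality applies to the non-zero ones. Together with \eqref{eq:diag} this yields
\[
\rank G_Z\ge T_Z/C,\qquad C=2(8N)^{6N^2}(2N)^{16N^5}.
\]

For a sample $s$, let $e_i\le N^2$ be the number of members of $\mathcal B(s)$ that contain $i$. Put $E=AN^2+1\le5N^4$ and
\[
f_s=\prod_{i\notin Z(s)}p_i^{\,E-Ae_i}.
\]
This polynomial has degree at most $5N^4md$. If $Z(s)=[1..m]$, the product is empty and $f_s=1$. At most one sample is of this kind, because its region is the whole common zero set of $P$.

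Consider the $T\times T$ matrix with entries $f_s(y)$, where $s$ and $y$ range over the whole sequence. Its rank is at most $h_X(5N^4md)$. All exponents in $f_s$ are positive, so $f_s(y)=0$ unless $Z(y)\subseteq Z(s)$. If we group the samples by their zero sets and order the groups by the size of these sets, the matrix becomes block triangular.

Within a diagonal block with $Z\ne[1..m]$, the fact that $A$ is even gives
\[
\rho_s(y)^A=\Bigl(\prod_{B'\in\mathcal B(s)}|\det B'|^A\Bigr)\,f_s(y)\,\Bigl(v(y)^{-AN^2}\prod_{i\notin Z}p_i(y)^{-E}\Bigr).
\]
So the block equals $G_Z$ up to non-zero scalings of its rows and columns. The block with $Z=[1..m]$, if present, is the $1\times1$ matrix $(1)$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence $T/C\le h_X(5N^4md)$.
\end{proof}

\end{document}
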